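\documentclass[conference]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigo}[1]{\mathcal{O}(#1)}
\newcommand{\algo}{{\bf TGT-BERN-VOTE}}
\newcommand{\oldalgo}{{\bf TGT-BERN-NONA}}

\begin{document}

\title{A Short Proof for Non-Adaptive\\ Stochastic Threshold Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among $n$ items a known number $d$ are defective. A pooled test is negative if the pool holds at most $l$ defectives, positive if it holds at least $u$, and decided by an independent fair coin otherwise. Chan, Cai, Bakshi, Jaggi and Saligrama gave a non-adaptive scheme for $l=o(d)$ that finds the defectives with error probability $\epsilon$, using $\bigo{\ln(1/\epsilon)\sqrt{l}\,d\ln n}$ tests and decoding time $\bigo{n\ln(n/\epsilon)}$. We obtain these guarantees from a simpler scheme with a short, elementary analysis. For $1\le l\le d/50$ the scheme uses at most $570\sqrt{l}\,d\ln(2n/\epsilon)$ tests and has the same decoding time. This gives their bound, including its leading constant, for every $\epsilon\le 1/2$. The original proof has to recognize pools with exactly $l$ defectives. We replace that step by the observation that $l$ is the most likely number of defectives in a random pool of density $l/d$.
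\end{abstract}

\section{Introduction}

\noindent\textbf{Classical Group Testing:}
An unknown set $\cD$ of $d$ defective items lies in a population $\cN$ of size $n$. In the problem introduced by Dorfman~\cite{Dorfman}, a test reports whether a chosen pool meets $\cD$, and one wants to recover $\cD$ from few tests. A scheme is \emph{non-adaptive} if it fixes all its pools before seeing any outcome. See~\cite{AJS} for a survey.

\noindent\textbf{Threshold Group Testing:}
Damaschke~\cite{Damaschke} considered tests with two integer thresholds $l<u$. Pools with at most $l$ defectives are negative, pools with at least $u$ are positive, and an adversary decides the rest. A nonempty gap between the thresholds then rules out exact recovery. Designs for approximate recovery appear in~\cite{ChenFu,Cheraghchi,BCE}. For a constant threshold with no gap, precise asymptotic test counts were recently studied in~\cite{HMR,CHKMRS}.

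\noindent\textbf{Stochastic Threshold Group Testing:}
Chan, Cai, Bakshi, Jaggi and Saligrama~\cite{CCBJS} replaced the adversary by chance. We work in their Bernoulli gap model.

\noindent{\bf (A) Stochastic Model:}
A test on a pool with $v$ defectives is positive with probability $0$ if $v\le l$, with probability $1/2$ if $l<v<u$, and with probability $1$ if $v\ge u$. Given the pools, the outcomes of all tests, including repeated tests of one pool, are independent. The numbers $d$ and $l$ are known.

\noindent{\bf (B) Probabilistic Guarantee:}
For each fixed $\cD$, the output must equal $\cD$ with probability at least $1-\epsilon$ over the design and the outcomes. As in the operation count of~\cite{CCBJS}, the decoder can look up an outcome, or the group to which an item was assigned, in constant time.

The main theorem of that paper~\cite[Theorem~1]{CCBJS} says that, for $l=o(d)$, a non-adaptive scheme called \oldalgo{} meets this guarantee with
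\begin{equation}
\frac{4e^8\ln 2}{\pi^2}\ln(1/\epsilon)\sqrt{l}\,d\ln n+\bigo{\ln(1/\epsilon)\,d\sqrt{l}}
\label{eq:old}
\end{equation}
tests and decoding time $\bigo{n\ln n+n\ln(1/\epsilon)}$.

Two later works improve one of these costs at the expense of the other. Reisizadeh, Abdalla and Pedarsani~\cite{RAP} obtain decoding that is sublinear in $n$ for sparse enough $\cD$, with $\Theta(\sqrt{u}\,d\ln^3n)$ tests and a large look-up table (see the comparison in~\cite{BCE}). Cheng, Jaggi and Zhou~\cite{CJZ} treat all monotone test functions with an i.i.d.\ design and a counting decoder. In the present model they need only $\bigo{d\ln(n/\epsilon)}$ tests, a better order than~\eqref{eq:old} or our bound when $l$ grows. Their decoder, however, inspects every test that contains a given item, and their bound on its running time is $\bigo{nd\ln(n/\epsilon)}$. Thus neither result contains the theorem of~\cite{CCBJS}.

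We prove both bounds of that theorem together. We do so by simplifying the scheme, and we call the new version \algo.

\begin{theorem}{\bf (Non-adaptive voting scheme for the Bernoulli gap model)}
Let $1\le l\le d/50$, $u>l$ and $0<\epsilon<1$. Then \algo{} has error probability at most $\epsilon$, uses
\[
T\le 570\sqrt{l}\,d\ln(2n/\epsilon)
\]
tests, and decodes in worst-case time $\bigo{n\ln n+n\ln(1/\epsilon)}$, with an absolute implied constant. In particular, if $\epsilon\le1/2$ then
\begin{equation}
T\le\frac{4e^8\ln 2}{\pi^2}\ln(1/\epsilon)\sqrt{l}\,d\ln n+1140\ln(1/\epsilon)\,d\sqrt{l}.
\label{eq:new}
\end{equation}
\label{thm:main}
\end{theorem}

{\bf Remark:} If $l=o(d)$, then $l\le d/50$ for all large $d$. The conditions $l\ge1$ and $\epsilon\le1/2$ are not written in~\cite{CCBJS}, but conditions of this kind are needed, because~\eqref{eq:old} vanishes at $l=0$ and tends to $0$ as $\epsilon\to1$. We do not treat the adaptive and linear-gap variants~\cite[Theorems~2 and~3]{CCBJS}.

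\section{Intuition}

\begin{table}
\centering
\begin{tabular}{c|l}
\multicolumn{2}{c}{Model parameters}\\
\hline\hline
$\cN$, $n$ & The population and its size.\\
$\cD$, $d$ & The defective set and its size.\\
$l$, $u$ & The two thresholds.\\
\hline
\multicolumn{2}{c}{}\\
\multicolumn{2}{c}{Algorithmic parameters}\\
\hline\hline
$\cR$, $\cS$ & The reference group and the probe of a round.\\
$\cI_k$ & The items with label $k$ in a round.\\
$h(j)$ & The label of item $j$ in a round.\\
$q$ & The probability that $|\cR\cap\cD|=l$.\\
$m$ & The number of rounds.\\
$s$ & How often each of $\cR$ and $\cR\cup\cS$ is tested.\\
$L$ & The scale $mq/18$ of the decoder's thresholds.\\
\hline
\end{tabular}
\vspace{0.1in}
\caption{Summary of notation.}
\end{table}

We keep the basic device of~\cite{CCBJS}. A random \emph{reference group} $\cR$ of density $l/d$ is \emph{critical}, meaning that it has exactly $l$ defectives, with a probability $q$ of order $1/\sqrt l$. The population is also split into $\bigo{d}$ small \emph{indicator groups}, and each is tested together with $\cR$. If $\cR$ is critical, these tests act like noisy classical group tests on the items outside $\cR$.

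Most of the work in~\cite{CCBJS} goes into securing such groups. Items inside $\cR$ cannot be decoded, so the population is cut into divisions, and a critical group must be found outside each division. This takes a hypergeometric tail bound and a comparison of hypergeometric probabilities (Lemma~5 there). The decoder must then tell $l$ defectives from both $l-1$ and $l+1$, and afterwards classify the items. Both steps match observed frequencies to computed ones (Lemmas~6 and~7 there).

It is not necessary to know which groups are critical. Give an item a vote whenever $\cR$ is repeatedly negative but becomes positive on adding the item's indicator group. A defective outside a critical $\cR$ gets this vote at least half the time, so its voting rate is about $q/2$ or more. A non-defective item needs help from the defectives in its indicator group. If there are $z$ of them, then $|\cR\cap\cD|$ must take one of the $z$ values $l-z+1,\dots,l$. \emph{None of these values is more likely than $l$.} With $10d$ indicator groups the mean of $z$ is $1/10$, so the voting rate is about $q/10$ or less. The two rates are different multiples of the same $q$, and counting votes separates them. Drawing a new $\cR$ in every round makes the divisions unnecessary.

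One more ingredient is needed for speed. There are about $\sqrt l\ln(n/\epsilon)$ rounds, which is too many to visit for every item. So we count a round only if a sparse random \emph{probe} $\cS$ also turns $\cR$ positive. This keeps most critical rounds, and the same inequality shows that it keeps only an $\bigo{q}$ fraction of all rounds.

Reference groups, indicator groups and the estimate of $q$ by Stirling's formula come from~\cite{CCBJS}. Deciding each item by its own count is an established method, used in~\cite{CCJS,CCBJS,CJZ}; separate decoding of items goes back to Malyutov and Mateev (see~\cite{SC}). Adding an independent sparse set is the familiar ``sprinkling'' of percolation theory, and bounding the mass of an interval through the largest atom is a standard anti-concentration estimate. Our contribution is to use these in place of the identification of critical groups.

\section{Algorithm for Theorem~\ref{thm:main}}

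The parameters of \algo{} are
\begin{align*}
q&=\binom dl\Big(\frac ld\Big)^{l}\Big(1-\frac ld\Big)^{d-l}, & s&=\lceil 9\sqrt l\,\rceil,\\
m&=\Big\lceil\frac{18}{q}\ln\frac{2n}{\epsilon}\Big\rceil, & L&=\frac{mq}{18}.
\end{align*}
Thus $\ln(2n/\epsilon)\le L\le\ln(2n/\epsilon)+1$.

\noindent{\bf Encoder/Testing scheme:}
There are $m$ rounds, all drawn in advance, and all random choices are independent. Each round is as follows.
\begin{enumerate}
\item Put each item in $\cR$ with probability $l/d$, and in $\cS$ with probability $3/d$. Give each item $j$ a uniform label $h(j)\in\{1,\dots,10d\}$, and let $\cI_k=\{j:h(j)=k\}$.
\item Test each of $\cR$ and $\cR\cup\cS$ exactly $s$ times. Test $\cR\cup\cI_k$ once for each $k$.
\end{enumerate}

\noindent{\bf Decoder:}
Call a round \emph{accepted} if all $s$ tests of $\cR$ are negative and at least one of the $s$ tests of $\cR\cup\cS$ is positive. A round \emph{votes} for item $j$ if it is accepted and its test of $\cR\cup\cI_{h(j)}$ is positive. Let $M$ be the number of accepted rounds, and $V_j$ the number of rounds that vote for $j$.
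\begin{enumerate}
\item List the accepted rounds. If $M>120L$, stop and report failure.
\item Otherwise compute each $V_j$ from this list, and output $\{j: V_j\ge 3L/\ln 2\}$.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:main}}

The three lemmas below concern a single round. Let $X=|\cR\cap\cD|$. It is binomial with parameters $d$ and $l/d$, and $\Pr(X=l)=q$.

\begin{lemma}
We have $\Pr(X=v)\le q$ for every integer $v$, and $q\ge 1/(3\sqrt l)$.
\label{lem:mode}
\end{lemma}

\begin{IEEEproof}
For $1\le v\le d$, the ratio
\[
\frac{\Pr(X=v)}{\Pr(X=v-1)}=\frac{(d-v+1)\,l}{v\,(d-l)}
\]
is at least $1$ exactly when $v\le l+l/d$, that is, when $v\le l$. This proves the first claim. Stirling's formula (see~\cite{Robbins}) gives $\sqrt{2\pi k}\le k!\,(e/k)^k\le e\sqrt k$ for all integers $k\ge1$. Taking $k=d$, $l$ and $d-l$ yields
\[
q\ge\frac{\sqrt{2\pi d}}{e^2\sqrt{l(d-l)}}\ge\frac{1}{3\sqrt l},
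\]
which is the second claim.
\end{IEEEproof}

\begin{definition}
A set $\cA\subseteq\cN$ \emph{lifts} the round if all $s$ tests of $\cR$ are negative and $\cR\cup\cA$ contains more than $l$ defectives.
\end{definition}

\begin{lemma}
A round is accepted with probability at most $4q$. It votes for a given $j\notin\cD$ with probability at most $q/9$.
\label{lem:upper}
\end{lemma}

\begin{IEEEproof}
Let $\cA$ be either $\cS$ or $\cI_{h(j)}$. Then $Z=|\cA\cap\cD|$ is independent of $X$. If $\cA$ lifts the round, one of two events occurs.

The first is that $X>l$ and yet all $s$ tests of $\cR$ are negative. By Lemma~\ref{lem:mode}, this has probability at most
\[
2^{-s}\le 512^{-\sqrt l}\le\frac1{512\sqrt l}\le\frac q{90}.
\]
The second is that $l-Z<X\le l$. Given $Z$, this confines $X$ to $Z$ values, each of probability at most $q$ by Lemma~\ref{lem:mode}. Hence
\begin{equation}
\Pr(\cA\text{ lifts the round})\le q\,\Big(\E Z+\frac1{90}\Big).
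\label{eq:key}
\end{equation}

A positive pool always has more than $l$ defectives. So acceptance requires that $\cS$ lifts the round, and here $\E Z=3$. A vote for $j$ requires that $\cI_{h(j)}$ lifts the round. Here $\E Z=1/10$, since each of the $d$ defectives has the label of $j$ with probability $1/(10d)$. Both claims now follow from~\eqref{eq:key}.
\end{IEEEproof}

\begin{lemma}
A round votes for a given $j\in\cD$ with probability at least $4q/9$.
\label{lem:lower}
\end{lemma}

\begin{IEEEproof}
By symmetry among the defectives,
\[
\Pr(X=l,\ j\notin\cR)=q\,(1-l/d)\ge0.98\,q .
\]
Given such an $\cR$, the probe $\cS$ contains one of the $d-l$ defectives outside $\cR$ with probability
\[
1-(1-3/d)^{d-l}\ge1-e^{-2.94}\ge0.94 .
\]
Fix such sets $\cR$ and $\cS$, and any labels. The tests of $\cR$ are certainly negative, while $\cR\cup\cS$ and $\cR\cup\cI_{h(j)}$ both have more than $l$ defectives. The outcomes are independent, so the round votes for $j$ with conditional probability at least $(1-2^{-s})/2\ge0.49$. Finally, $0.98\cdot0.94\cdot0.49>0.45>4/9$.
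\end{IEEEproof}

\noindent{\bf Proof of Theorem~\ref{thm:main}:}
\emph{Error probability.} The counts $M$ and $V_j$ are defined whether or not the decoder stops early. The rounds are independent and identically distributed, so each count is binomial. If $V$ is binomial with parameters $m$ and $p$, then
\[
\E\,2^{V}=(1+p)^m\le e^{mp},\qquad \E\,2^{-V}=(1-\tfrac p2)^m\le e^{-mp/2}.
\]
Since $mq=18L$, Lemmas~\ref{lem:upper} and~\ref{lem:lower} give $\E V_j\le2L$ for $j\notin\cD$, $\E V_j\ge8L$ for $j\in\cD$, and $\E M\le72L$. By Markov's inequality,
\begin{align*}
\Pr(2^{V_j}\ge e^{3L})&\le e^{-3L}e^{2L}=e^{-L} &&(j\notin\cD),\\
\Pr(2^{V_j}< e^{3L})&\le e^{3L}e^{-4L}=e^{-L} &&(j\in\cD),\\
\Pr(M>120L)&\le 2^{-120L}e^{72L}\le e^{-L}.
\end{align*}
Outside these $n+1$ events the decoder outputs $\cD$. So it errs with probability at most $(n+1)e^{-L}\le\epsilon$.

\emph{Number of tests.} By Lemma~\ref{lem:mode},
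\[
m\le54\sqrt l\ln(2n/\epsilon)+1\le55\sqrt l\ln(2n/\epsilon).
\]
Each round has $10d+2s\le10d+18l\le10.36\,d$ tests. Therefore $T\le570\sqrt l\,d\,(\ln n+\ln(2/\epsilon))$. If $\epsilon\le1/2$, then $\ln(2/\epsilon)\le2\ln(1/\epsilon)$ and
\[
\frac{4e^8\ln2}{\pi^2}\ln(1/\epsilon)\ge837\ln2>570,
\]
which gives~\eqref{eq:new}.

\emph{Decoding time.} Step~1 reads $2sm=\bigo{l\ln(n/\epsilon)}$ outcomes, and $l\le n$. Step~2 reads one label and one outcome per item in each of at most $120L$ rounds. The total is always $\bigo{n\ln n+n\ln(1/\epsilon)}$.
\hfill$\blacksquare$

\end{document}
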